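# Optimal Local Score Pruning for Maximal Ancestral Graph Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact score-based algorithms for learning maximal ancestral graphs (MAGs) search over a list of scored candidate c-components, and they rely on pruning to keep this list manageable. Known pruning rules give sufficient conditions for discarding a candidate. We give a necessary and sufficient condition: it identifies exactly the candidates that can be discarded on the basis of the local scores of their own nodes. We also determine asymptotically how many candidates remain in the worst case. For c-components with $c$ nodes and at most $p$ parent relations, with $p$ fixed, the dependence on $c$ drops from $2^{\Theta(c^2)}$ under the earlier rules to $\Theta(c^p2^{pc})$. Both bounds are attained by Gaussian BIC scores, and the gain can be unbounded already for $c=2$. Finally, we show that deciding whether one bidirected edge can be safely deleted is coNP-complete, although it takes polynomial time for each fixed $c$.

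## 1 INTRODUCTION

Exact Bayesian network learning usually proceeds by scoring candidate parent sets and then searching for their best acyclic combination [Silander and Myllymäki, 2006, Yuan and Malone, 2013, Bartlett and Cussens, 2017]. Much of its practical reach comes from pruning. The basic rule discards a parent set that scores no better than one of its proper subsets [Teyssier and Koller, 2005]. Bounds for particular scores sometimes detect this before the score is computed [de Campos and Ji, 2011, Correia et al., 2020].

Pruning is more delicate for maximal ancestral graphs (MAGs), which allow for latent confounding [Richardson and Spirtes, 2002]. Their scores decompose over c-components, which are far more numerous than parent sets. Moreover, deleting an edge can destroy maximality, and whether it does depends on the rest of the graph.

Rantanen et al. [2021] introduced exact score-based search for MAGs. Their Theorem 1 prunes a c-component in favor of a subgraph, provided that every deleted bidirected edge joins a so-called maximality-preserving pair. Chen et al. [2021] learn ancestral graphs that need not be maximal, and prune by deleting edges and by turning a node into a root. These are the closest results known to us. Later exact methods treat other graph classes [Dash et al., 2025] or avoid lists of c-components [Ryšavý et al., 2025, Kook and Mogensen, 2026]. Both earlier rules replace a candidate by one fixed alternative of a special form, and neither is claimed to be complete.

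In this work, we characterize exactly which candidates can be pruned locally (Theorem 1). The replacement may add or reorient edges, and it may depend on the rest of the graph. The resulting rule contains that of Rantanen et al. Up to ties, no correct rule that reads the same local scores can prune more. On a set of $c$ out of $n$ variables, with at most $p$ parent relations, the worst-case number of remaining candidates is

$$(1+o(1))\binom{n-c}{p}c^p\,2^{p(c-p)}\qquad(p\text{ fixed},\ c\to\infty).$$

This is attained on Gaussian data for which the two earlier rules together leave at least $\binom{n-c}{p}c^p\,2^{(c-1)(c-2)/2}$ candidates (Theorems 2 and 3). We also show that the exact counterpart of the maximality-preserving condition is coNP-complete (Theorem 4).

Summarizing part of a graph by the reachability it induces is an established idea. It appears in the search procedure of Rantanen et al. and in parameterized algorithms for Bayesian networks [Ordyniak and Szeider, 2013, Ganian and Korchemna, 2021]. Relatedly, Bernstein et al. [2020] search for MAGs through partial orders. Our contribution is to identify a summary that is exact for pruning, and to derive its consequences.

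## 2 MAG STRUCTURE LEARNING

We consider mixed graphs with directed and bidirected edges over a set $V$ of $n$ nodes, and treat graphs as edge sets. We write $u\prec_G v$, and call $u$ an *ancestor* of $v$, if $G$ has a directed walk with at least one edge from $u$ to $v$. A path is *inducing* if each inner node is a collider on it and an ancestor of an endpoint.

**Definition 1 (MAG).** *A mixed graph is* ancestral *if it has no directed cycle and no edge $u\leftrightarrow v$ with $u\prec v$. It is a* MAG *if, in addition, no inducing path joins two non-adjacent nodes.*

The following fact is known [Richardson and Spirtes, 2002, Rantanen et al., 2021]. We include the proof because we need it without assuming maximality.

**Lemma 1.** *In an ancestral graph, let $x,z_1,\dots,z_k,y$ be an inducing path with $k\ge1$. Then all its edges are bidirected, and $z_1\prec y$, $z_1\not\prec x$, $z_k\prec x$, $z_k\not\prec y$. In particular, $k\ge2$ and neither endpoint is an ancestor of the other.*

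*Proof.* The first edge has an arrowhead at $z_1$, so $z_1\not\prec x$ and hence $z_1\prec y$. The claims on $z_k$ are symmetric. Edges between colliders are bidirected. If the first edge were $x\to z_1$, we would have $z_k\prec x\prec z_1\prec y$, a contradiction. The last edge is symmetric. □

A *violation* is either

- an edge $u\leftrightarrow v$ with $u\prec v$, or
- a bidirected path between non-adjacent nodes, each of whose inner nodes is an ancestor of an endpoint.

By Lemma 1, an acyclic mixed graph is a MAG if and only if it has no violation.

**Lemma 2.** *Let $G$ be a MAG, $G'$ a mixed graph, and $X\subseteq V$. Suppose that $G$ and $G'$ have the same edges inside $X$, and that $u\prec_{G'}v$ implies $u\prec_Gv$ for $u,v\in X$. Then $G'$ has no violation inside $X$.*

*Proof.* Such a violation would also be a violation in $G$. □

**Definition 2 (fragment).** *A* fragment *on a nonempty set $U\subseteq V$ consists of bidirected edges inside $U$ and directed edges into $U$. The set of its* external parents*, $\mathrm{ext}(F)$, consists of the nodes outside $U$ with a child in $U$. A* local c-component *is a fragment whose bidirected edges connect its node set. It is a* candidate *if it is itself a MAG.*

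Every fragment splits uniquely into local c-components. A *context* for $U$ is a fragment on $V\setminus U$ (the empty graph if $U=V$). A graph *contains* a fragment $F$ on $U$ if it equals $F\cup K$ for some context $K$.

An *instance* consists of $V$, a list $L$ of candidates, and a real score $s$ for each of them. A fragment is *available* if all its local c-components are in $L$. Its score is then the sum of their scores.

**Problem 1 (MAGSL).** *Find an available MAG on $V$ of maximum score.*

We assume that some MAG on $V$ is available. The list used by Rantanen et al., denoted $L_{c,p}$, consists of all candidates with at most $c$ nodes and at most $p$ directed edges (parent relations). Their score is the Gaussian BIC,

$$s(G)=\ell(G)-\tfrac12(|G|+2n)\ln N.$$

Here $N$ is the sample size and $\ell(G)$ is the maximum log-likelihood over all means and all covariance matrices $(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$. The entry $\Lambda_{vu}$ is zero unless $u\to v$. The matrix $\Omega$ is positive definite, with $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. On ancestral graphs this score is a sum over local c-components [Nowzohour et al., 2017]. Scores are arbitrary below, except in Section 4.2.

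## 3 OPTIMAL LOCAL SCORE PRUNING

Let $L[U]$ consist of the listed candidates whose node sets lie in $U$. Their parents may lie anywhere. An instance over $V'\supseteq V$ *agrees on $U$* with the given instance if it has the same sublist $L[U]$, with the same scores.

**Definition 3.** *An available fragment $F$ on $U$ is* dispensable *if every instance that agrees on $U$ with the given one has an optimal MAG that does not contain $F$.*

A rule that reads only $L[U]$, and must be correct whatever the rest of the instance is, can discard a candidate on $U$ only if it is dispensable.

### 3.1 EARLIER RULES

Theorem 1 of Rantanen et al. [2021], which we call the *subgraph rule*, prunes a candidate $F$ on $D$ if there is an available fragment $H\subsetneq F$ on $D$ such that $s(H)\ge s(F)$ and every deleted edge $x\leftrightarrow y$ joins a maximality-preserving pair. This means that either $H$ has no bidirected path with more than three nodes between $x$ and $y$, or one of the parent sets $\mathrm{pa}_H(x)$, $\mathrm{pa}_H(y)$ includes the other.

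Chen et al. [2021] prune $F$ if a higher-scoring fragment arises by deleting edges and *rooting* nodes. Rooting $v$ deletes the directed edges into $v$ and replaces each $v\leftrightarrow u$ by $v\to u$. These operations preserve ancestrality. In our comparisons we allow any sequence of them whose result is available, even if it would endanger maximality.

### 3.2 PRUNING WITH PROBES

We represent a context by edges that lead from $U$ back to its external parents.

**Definition 4 (probe).** *Let $F$ be a fragment on $U$. A* probe *for $F$ is a set $R$ of directed edges from $U$ to $\mathrm{ext}(F)$ such that $F\cup R$ is a MAG. A fragment $H$ on $U$* fits *$(F,R)$ if*

*(a) $H\cup R$ is a MAG; and*

*(b) $w\prec_Hv$ implies $w\prec_{F\cup R}v$ for all $w\notin U$ and $v\in U$.*

Condition (b) implies $\mathrm{ext}(H)\subseteq\mathrm{ext}(F)$.

To break ties consistently, number the candidates in $L$. We compare available fragments on the same node set first by higher score, then by fewer arrowheads, and then by larger $\sum 2^i$, where $i$ ranges over the numbers of their local c-components. This defines a strict total order, *better than*. All three quantities are additive, so adding a common context preserves the order.

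**Pruning Rule 1.** *Prune a candidate $F$ on $D$ if, for every probe $R$ for $F$, some available fragment on $D$ that is better than $F$ fits $(F,R)$.*

For $F\in L_{c,p}$ there are at most $2^{cp}$ probes and $2^{O(c^2+cp)}$ fragments to inspect, each involving at most $c+p$ nodes. The test thus takes $2^{O(c^2+cp)}$ operations and score lookups, independently of $n$.

For one node, this is the usual subset rule. The following examples show three ways in which it goes beyond the subgraph rule. In the last two, $a$ and $b$ are external parents.

**Reorienting an edge.** Let $F$ be $x\leftrightarrow y$ with parent sets $P$ and $Q$. Its only probe is empty. The fitting fragments are the subgraphs of $F$, the fragments with $x\to y$, $\mathrm{pa}(x)\subseteq P\cap Q$ and $\mathrm{pa}(y)\subseteq Q\cup\{x\}$, and their counterparts with $y\to x$.

**Letting the replacement depend on the context.** Let $F$ be $a\to x\leftrightarrow z\leftrightarrow y\leftarrow b$. Its probes are $\emptyset$, $\{x\to b\}$ and $\{y\to a\}$. Adding to $F$ the edge $x\leftrightarrow y$, $x\to y$ or $y\to x$, respectively, gives a fitting fragment. If all three are available and score higher, then $F$ is pruned, although none of them fits all three probes.

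**Deleting more edges.** Let $F$ be the cycle $x\leftrightarrow u\leftrightarrow v\leftrightarrow y\leftrightarrow x$ with $a\to x$, $a\to v$ and $b\to y$. The subgraph rule does not permit deleting just $x\leftrightarrow y$. Yet the result fits every probe: an inducing path $x,u,v,y$ would require $v\prec x$, and hence a directed cycle through $a$.

**Proposition 1.** *Pruning Rule 1 prunes every candidate that the subgraph rule prunes.*

*Proof.* The fragment $H$ in the subgraph rule is better than $F$. Let $R$ be a probe. Since $H\subseteq F$, condition (b) holds and $H\cup R$ is ancestral.

Suppose that $x,z_1,\dots,z_k,y$ is an inducing path between non-adjacent nodes of $H\cup R$. It is also inducing in the MAG $F\cup R$. By Lemma 1, $x$ and $y$ are therefore joined by a deleted bidirected edge, and the path is bidirected with at least four nodes. So we may assume $\mathrm{pa}_H(x)\subseteq\mathrm{pa}_H(y)$. In $H\cup R$, the relation $z_k\prec x$ then gives $z_k\prec y$, contrary to Lemma 1. □

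### 3.3 CORRECTNESS AND OPTIMALITY

The next two lemmas translate between contexts and probes. In both, $F$ is a fragment on $U$ and $W=\mathrm{ext}(F)$.

**Lemma 3.** *Let $K$ be a context such that $G=F\cup K$ is a MAG. Then*

$$R=\{v\to w: v\in U,\ w\in W,\ v\prec_Gw\}$$

*is a probe for $F$, and $H\cup K$ is a MAG for every $H$ that fits $(F,R)$.*

*Proof.* Every ancestor relation of $F\cup R$ holds in $G$, so $F\cup R$ is acyclic. Its bidirected edges lie inside $U$, so it is a MAG by Lemma 2.

Let $H$ fit $(F,R)$ and put $G'=H\cup K$. We claim that

$$u\notin U,\quad u\prec_{G'}v\quad\Longrightarrow\quad u\prec_Gv,\tag{1}$$

$$u,v\in U,\quad u\prec_{G'}v\quad\Longrightarrow\quad u\prec_{H\cup R}v.\tag{2}$$

For (1), take a directed walk from $u$ to $v$. Each maximal run of edges of $H$ starts at some $w\notin U$ and ends at some $v'\in U$. Condition (b) gives $w\prec_{F\cup R}v'$, and hence $w\prec_Gv'$. The other edges of the walk belong to $K\subseteq G$.

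For (2), each maximal run of edges of $K$ starts at some $v'\in U$ and ends at some $w\in\mathrm{ext}(H)\subseteq W$. The run shows that $v'\prec_Gw$, so it can be replaced by the edge $v'\to w$ of $R$.

By (1), no directed cycle of $G'$ meets $V\setminus U$. By (2), none meets $U$. No bidirected edge leaves $U$, so a violation of $G'$ lies inside $V\setminus U$ or inside $U$. Lemma 2 excludes the first case by comparison with $G$, and the second by comparison with $H\cup R$. □

For a probe $R$ and a node $w\in W$, define

$$A_w=\{v\in U: v\to w\in R\},\qquad B_w=\{v\in U:w\prec_{F\cup R}v\}.\tag{3}$$

These sets are disjoint by acyclicity, and $B_w\neq\emptyset$. The converse direction uses bidirected edges outside $U$ to enforce condition (b).

**Lemma 4.** *Let $R$ be a probe for $F$, and suppose $n\ge|U|+2|W|+2$. There is a context $K$ such that $F\cup K$ is a MAG, and every fragment $H$ on $U$ for which $H\cup K$ is a MAG fits $(F,R)$. The local c-components of $K$ belong to $L_{2,|U|}$.*

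*Proof.* Choose distinct nodes $r$, $t$ and $u_w$ ($w\in W$) outside $U\cup W$. Put $I_w=U\setminus(A_w\cup B_w)$. The bidirected edges of $K$ are $r\leftrightarrow t$ and $w\leftrightarrow u_w$ for $w\in W$. Its parent sets are

$$\mathrm{pa}(w)=A_w,\qquad \mathrm{pa}(u_w)=I_w\cup\{r\},\qquad \mathrm{pa}(r)=\emptyset,\qquad \mathrm{pa}(t)=U.$$

Every remaining node outside $U$ has the single parent $t$. Since $|A_w|+|I_w|+1\le|U|$, the local c-components are as claimed.

In $F\cup K$, no directed edge enters $U\cup W$ from outside. Ancestor relations on $U\cup W$ are therefore those of $F\cup R$. The directed edges among the other nodes form no cycle. Hence $F\cup K$ is acyclic, and by Lemma 2 it has no violation inside $U$.

Outside $U$ the bidirected edges form a matching, so only violations of the first kind are possible. The node $r$ has no parents, and its only descendants are the nodes $u_w$. Each $u_w$ has no children, and $w\prec u_w$ would require $w\prec v$ for some $v\in I_w$, which is false by definition. Thus $F\cup K$ is a MAG.

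Now let $H\cup K$ be a MAG. As $R\subseteq K$, Lemma 2 gives condition (a). In $H\cup K$, neither $t$ nor a child of $t$ is an ancestor of a node in $U$, by acyclicity. Neither is $r$ or any $u_w$, since that would give $r\prec t$. Hence $\mathrm{ext}(H)\subseteq W$.

Finally, let $w\in W$ and $w\prec_Hv$. If $v\in A_w$, then $H\cup K$ has a directed cycle. If $v\in I_w$, then $w\prec u_w$. So $v\in B_w$, which is condition (b). □

We can now prove the main result.

**Theorem 1.** *An available fragment $F$ on $U$ is dispensable if and only if, for every probe $R$ for $F$, some available fragment $H\ne F$ on $U$ with $s(H)\ge s(F)$ fits $(F,R)$.*

*Proof.* Suppose that the condition holds. It is the same condition in every instance that agrees on $U$. If $F\cup K$ is optimal in such an instance, take the probe from Lemma 3 and a corresponding $H$. Then $H\cup K$ is an available MAG of at least the same score, and it does not contain $F$.

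Suppose that the condition fails for a probe $R$. Add variables if necessary, take $K$ from Lemma 4, and add its local c-components to the list. Let $\sigma$ be the sum of the absolute values of the scores in $L[U]$. Keep those scores, give the components of $K$ score $0$, and give every other candidate score $-2\sigma-1$.

The MAG $F\cup K$ scores at least $-\sigma$. A MAG that uses a candidate of the last kind scores less than $-\sigma$. Every other available MAG must cover $V\setminus U$ by the components of $K$, so it has the form $H\cup K$. By Lemma 4, $H$ fits $(F,R)$, and hence $H=F$ or $s(H)<s(F)$. Thus $F\cup K$ is the unique optimum, and $F$ is not dispensable. □

**Corollary 1.** *All candidates pruned by Pruning Rule 1 can be removed simultaneously without changing the optimal score. A candidate that is not pruned is not dispensable, unless another available fragment on its node set has exactly the same score.*

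*Proof.* If the best available MAG were $F\cup K$ with $F$ pruned, Lemma 3 would give a better one. The second claim follows from Theorem 1. □

The counterexamples in Theorem 1 can respect sparsity limits. If $L=L_{c,p}$ with $c\ge2$ and $p\ge|U|$, and $n\ge|U|+2|W|+2$, then only scores change, while the variables and the list stay the same.

With new variables, two directed edges per component of $K$ always suffice. Replace each nonempty parent set $\{v_1,\dots,v_k\}$ in $K$ by $\{h_k\}$, where $h_1\to\dots\to h_k$ are new nodes and $v_i\to h_i$. This preserves all ancestor relations among the old nodes, and the new nodes do not occur in $L[U]$.

Theorem 1 and Corollary 1 also hold for the problem of Chen et al. [2021]. Replace "MAG" by "ancestral graph" and omit violations of the second kind; the proofs are otherwise unchanged. Their operations preserve ancestrality in every context, so by Lemma 4 this version of Pruning Rule 1 contains their rule.

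## 4 NUMBER OF REMAINING SCORES

A *survivor* is a listed candidate $F$ that Pruning Rule 1 does not prune. It has a *witness*: a probe $R$ such that $F$ is the best available fragment fitting $(F,R)$. In this section $D$ is a set of $c$ nodes, $m=n-c$, and

$$\Phi=\binom mp c^p\,2^{p(c-p)}.$$

Asymptotic statements about $\Phi$ are for fixed $p\ge1$ and $c\to\infty$, uniformly in $m\ge p$.

### 4.1 AN UPPER BOUND FOR ALL SCORES

**Lemma 5.** *Let $R$ be a witness for a survivor $F$ on $D$. Let $R'\supseteq R$ be a set of edges from $D$ to $\mathrm{ext}(F)$ such that every node of $D$ has the same ancestors in $F\cup R'$ as in $F\cup R$. Then $R'$ is a witness.*

*Proof.* A directed cycle of $F\cup R'$ would make a node of $D$ its own ancestor, so there is none. By Lemma 2, $R'$ is a probe. Any $H$ that fits $(F,R')$ also fits $(F,R)$: condition (b) is unchanged, and (a) follows from Lemma 2. □

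**Theorem 2.** *For any list, any scores and any $W\subseteq V\setminus D$, at most $3^{c|W|}$ survivors $F$ on $D$ have $\mathrm{ext}(F)=W$. For the list $L_{c,p}$, the total number of survivors on $D$ is at most $(1+o(1))\Phi$.*

*Proof.* Fix an inclusion-maximal witness for each survivor, and form the sets (3). Suppose that survivors $F$ and $F'$ have the same external parents $W$ and the same pairs $(A_w,B_w)$. Then they have the same witness $R$. The graph $F'\cup R$ is a MAG, and $w\prec_{F'}v$ implies $v\in B_w$, so $F'$ fits $(F,R)$. Symmetrically, $F$ fits $(F',R)$. Neither is better than the other, so $F=F'$. There are $3^c$ pairs of disjoint subsets of $D$, which proves the first claim.

In particular, a survivor is determined by its directed edges and its chosen witness. Consider survivors in $L_{c,p}$ with $k<p$ external parents. There are $\binom mk\le2^p\binom mp$ choices of $W$, then $O(c^{2p})$ choices of directed edges, and at most $2^{c(p-1)}$ witnesses. Their total number is $o(\Phi)$.

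If $|W|=p$, each $w\in W$ has exactly one child $y_w$, and there are no other directed edges. This gives $\binom mpc^p$ choices. We count witnesses in two cases.

Suppose that $y_w=y_{w'}$ or $y_w\in A_{w'}$ for some $w\ne w'$. Every $v\in A_w$ is then an ancestor of $y_{w'}$, the only child of $w'$. Adding $v\to w'$ therefore changes the ancestors of no node in $D$. By Lemma 5 and maximality, $A_w\subseteq A_{w'}$. This leaves at most $p^2(3\cdot2^{p-2})^c=o(2^{p(c-p)})$ witnesses.

Otherwise the $p$ children are distinct and none lies in any $A_w$; here $y_w\notin A_w$ by acyclicity. This leaves at most $2^{p(c-p)}$ witnesses. Summing the cases proves the bound. □

### 4.2 GAUSSIAN BIC SCORES

The standard quadratic approximation of the likelihood shows that BIC can imitate additive edge weights.

**Lemma 6.** *Let $T$ be a symmetric $n\times n$ matrix with zero diagonal, and let $\omega(G)$ be the sum of $T_{uv}^2$ over the adjacent pairs $\{u,v\}$ of $G$. There is a dataset on which $\omega(G)>\omega(G')$ implies $s(G)>s(G')$ for all ancestral graphs $G,G'$ on $V$.*

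*Proof.* Take the sample covariance $S=I+\varepsilon T$. Constants below may depend on $n$ and $T$. Up to an additive constant, the log-likelihood of $\Sigma$ is $-\frac N2\Delta(\Sigma)$, where

$$\Delta(\Sigma)=\sum_i(\lambda_i-1-\ln\lambda_i)$$

and the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}S$. Every model contains $I$, and $\Delta(I)=O(\varepsilon^2)$. Any $\Sigma$ that does at least as well has $\lambda_i=1+O(\varepsilon)$, and hence $\Sigma=I+O(\varepsilon)$. For matrices of this form,

$$\Delta(\Sigma)=\tfrac12\sum_{u,v}(\Sigma_{uv}-S_{uv})^2+O(\varepsilon^3).$$

In an ancestral graph, the error of a node is uncorrelated with its parents. The rows of $\Lambda$ are thus regression coefficients under $\Sigma$, which gives $\Lambda=O(\varepsilon)$. Consequently,

$$\Sigma=\Omega+\Lambda+\Lambda^\top+O(\varepsilon^2),$$

so $\Sigma_{uv}=O(\varepsilon^2)$ for distinct non-adjacent $u,v$. Conversely, unit error variances and edge parameters $\varepsilon T_{uv}$ match all other entries of $S$ up to $O(\varepsilon^2)$. Therefore

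$$\ell(G)=\text{const}+\tfrac N2\big(\varepsilon^2\omega(G)+O(\varepsilon^3)\big).$$

There are finitely many graphs. Fix $\varepsilon$ small enough, and then $N$ large enough that these differences exceed the $O(\ln N)$ penalties. Every positive definite $S$ is a sample covariance matrix when $N>n$. □

The lemma also compares ancestral fragments on a common node set, by adding the edgeless context to both.

**Theorem 3.** *For the list $L_{c,p}$ there are datasets whose Gaussian BIC scores have the following properties.*

*(1) At least $(1-o(1))\Phi$ candidates on $D$ are not dispensable, and hence survive.*

*(2) The subgraph rule prunes no candidate at all.*

*(3) The subgraph rule and the operations of Chen et al. together leave at least $\binom mpc^p\,2^{\binom{c-1}2}$ candidates on $D$.*

*Proof.* Apply Lemma 6 with $T_{uv}=c$ when exactly one of $u,v$ lies in $D$, and $T_{uv}=1$ for all other $u\neq v$. All weights are positive, so a proper subgraph has a strictly lower score. This proves (2).

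For (1), let $c\ge3p+1$. Choose a set $W$ of $p$ external parents and give each $w\in W$ one child $y_w\in D$, with all children distinct. Let $Y$ be the set of children and $Z=D\setminus Y$. Make $Y$ and $Z$ bidirected cliques, and join each node of $Y$ by bidirected edges to any set of at least $2p$ nodes of $Z$. No node of $D$ has a child, so the result $F$ is a candidate. The number of choices is

$$\binom mp\frac{c!}{(c-p)!}\big(2^{c-p}-O(c^{2p})\big)^p=(1-o(1))\Phi.$$

Every cut of $D$ is crossed by at least $2p$ bidirected edges of $F$, since it either splits $Z$ or separates a node of $Y$ from all of $Z$.

Let $R$ consist of the edges $z\to w$ for which $z\in Z$ is not adjacent to $y_w$. Directed edges of $F\cup R$ run from $Z$ to $W$ to $Y$, and ancestor relations inside $D$ join only non-adjacent nodes. So $F\cup R$ is ancestral. Every non-adjacent pair in $D$ includes a node of $Z$, which has no ancestors. By Lemma 1, $R$ is a probe.

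Let $H\neq F$ be available and fit $(F,R)$. We show that $\omega(H)<\omega(F)$. By condition (b), the only edges of $H$ from outside $D$ are among the edges $w\to y_w$. If one of these is missing, then

$$\omega(H)\le(p-1)c^2+\tbinom c2<\omega(F).$$

Otherwise every pair in $D$ that is non-adjacent in $F$ is related by ancestry in $H\cup R$. Hence every bidirected edge of $H$ belongs to $F$. Let $H$ have $j$ local c-components. It has at most $pj$ directed edges, so at most $p(j-1)$ of them lie inside $D$. If $j=1$, then $H\subsetneq F$. If $j\ge2$, then $H$ lacks at least $2p\cdot j/2=pj$ bidirected edges of $F$. In both cases $\omega(H)<\omega(F)$. Theorem 1 now gives (1).

For (3), choose $W$ of size $p$ and give each of its nodes one child in $D$, allowing repetitions. Let $y$ be the child of the first node of $W$. Join $y$ to the rest of $D$ by bidirected edges, and put any bidirected graph on $D\setminus\{y\}$. This gives the stated number of candidates.

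Deleting and rooting never create an adjacency, and losing one lowers the score. A nonempty sequence of operations that loses none can only root parentless nodes. The first rooted node becomes a parent of $y$, while all children of $W$ stay in the c-component of $y$. That component then has more than $p$ directed edges, so the result is not available. □

The advantage is not confined to large c-components.

**Proposition 2.** *Let $p\ge2$, $n\ge p+2$ and $D=\{x,y\}$. There is a dataset for which, with Gaussian BIC scores on $L_{2,p}$, the earlier rules leave at least $\binom{n-2}{\lfloor p/2\rfloor}$ candidates on $D$ and Pruning Rule 1 leaves none.*

*Proof.* Let $S$ have unit diagonal, $S_{xy}=3/4$, $S_{xw}=S_{yw}=\varepsilon$ for $w\notin D$, and zero correlations outside $D$. Put $\varepsilon^2=3\ln N/N$ and let $N\to\infty$. Write $F(P,Q)$ for $x\leftrightarrow y$ with parent sets $P,Q$.

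Let $C=S_{D,V\setminus D}$ and $M=S_{DD}-CC^\top$. A $2\times(n-2)$ coefficient matrix $\Lambda$ has residual covariance $M+(\Lambda-C)(\Lambda-C)^\top$. Its log-determinant exceeds $\ln\det M$ by an amount between $\ln(1+\tau)$ and $\tau$, where

$$\tau=\sum_{w\notin D}(\Lambda_w-C_w)^\top M^{-1}(\Lambda_w-C_w).$$

Up to $O(\varepsilon^4)$, the minimum of the term for column $w$ is $0$, $\varepsilon^2$ or $\frac87\varepsilon^2$, according as $w$ lies in both, one or neither of $P,Q$. Including the penalty, we obtain

$$s(F(P,Q))=\text{const}+\frac{\ln N}2\Big(\frac{10}7|P\cap Q|-\frac47|P\triangle Q|\Big)+o(1).\tag{4}$$

When $P\subseteq Q$, replacing $x\leftrightarrow y$ by $x\to y$ preserves the model and the score, as one sees by regressing the error of $y$ on that of $x$. This is a special case of the mark changes of Zhang and Spirtes [2005].

If $P\ne Q$, then $F(P,Q)$ is pruned in favor of $F(P\cap Q,P\cap Q)$. If $P=Q$, its directed version fits the only probe, has the same score and has fewer arrowheads. It is available because $2|P|\le p$ implies $|P|+1\le p$. So no candidate on $D$ survives.

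Now take $F(P,P)$ with $|P|=\lfloor p/2\rfloor$. If a nonempty sequence of the earlier operations keeps $x$ and $y$ adjacent, its result has the score of some $F(P',Q')$ with $P'\cap Q'\subsetneq P$. This is lower by (4). If it makes them non-adjacent, the score drops by $\Theta(N)$, since the residual variances tend to $1$ whereas $\det M\to7/16$. Thus the earlier rules keep all these candidates. □

## 5 COMPLEXITY OF SAFE REPLACEMENT

Let $F$ be a candidate on $D$. A fragment $H$ on $D$ is a *safe replacement* for $F$ if $H\cup K$ is a MAG whenever $F\cup K$ is, for every context $K$ over any $V'\supseteq V$. By Lemmas 3 and 4, this holds exactly when $H$ fits every probe. The maximality-preserving condition is a sufficient condition for this property.

**Theorem 4.** *(1) A fragment $H$ is a safe replacement for $F$ if and only if it fits every probe with at most $\max(1,|D|-2)$ edges. For ancestral graphs, probes with at most one edge suffice.*

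*(2) For MAGs, deciding safety is coNP-complete, even when $H$ is obtained from $F$ by deleting one bidirected edge.*

*Proof.* (1) Necessity follows from Lemma 4. Suppose that $H$ fits the small probes, and let $R$ be any probe. Put $W=\mathrm{ext}(F)$ and

$$R^+=\{v\to w:v\in D,\ w\in W,\ v\prec_{F\cup R}w\}.$$

Every subset of $R^+$ is a probe by Lemma 2. Since $H$ fits the empty probe, it is acyclic and satisfies (b) for $R$. Cutting walks at nodes of $W$ shows that $w\prec_{H\cup R}v$ implies $w\prec_{F\cup R}v$ for $w\in W$. Hence $H\cup R$ is acyclic.

Consider a directed walk in $H\cup R$ between nodes of $D$ that uses $R$. Let $u\to w$ be its first edge from $R$, and let $w'$ be its last node in $W$. Then $u\to w'$ lies in $R^+$, and adding just this edge to $H$ yields the same ancestor relation.

A violation of the first kind depends on one ancestor relation, and one of the second kind on at most $|D|-2$. Any violation in $H\cup R$ would therefore occur with a small probe. So $H$ fits $(F,R)$.

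(2) A probe that $H$ does not fit certifies that $H$ is unsafe, so the problem is in coNP. For hardness we reduce from 3-SAT, adapting the layered construction for paths with forbidden pairs [Gabow et al., 1976].

Let the formula have $q\ge1$ clauses. The set $D$ consists of $x,y,b_0,\dots,b_q$ and, for each literal occurrence, an *occurrence node* $z$ and a *guard* $g_z$. Write $l(z)$ for the literal of $z$. There is an external parent $w_l$ for each literal $l$. The edges of $F$ are:

- $x\leftrightarrow y$, $x\leftrightarrow b_0$ and $b_q\leftrightarrow y$;
- $b_{j-1}\leftrightarrow z\leftrightarrow b_j$ and $z\leftrightarrow g_z$, for each occurrence $z$ in clause $j$;
- $b_0\to y$, and $b_j\to x$ for $j\ge1$;
- $w_l\to x$ for every $l$, $w_l\to z$ when $l(z)=\neg l$, and $w_l\to g_z$ when $l(z)\ne l$.

Let $H$ be $F$ without $x\leftrightarrow y$.

For a partial truth assignment, let $R$ consist of the edges $z\to w_{l(z)}$ with $l(z)$ true. We check that $R$ is a probe. The only nodes of $D$ with children in $F\cup R$ are the $b_j$ and the true occurrences. The descendants in $D$ of a true occurrence $z$ are among $x$, the false occurrences, and the guards other than $g_z$. Hence $F\cup R$ is ancestral.

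By Lemma 1, an inducing path between non-adjacent nodes has two consecutive inner nodes in $D$, both with children. No two occurrences are adjacent, so some $b_j$ is an inner node, and thus $x$ or $y$ is an endpoint. If $x$ is an endpoint, its neighbor on the path is $b_0$, and Lemma 1 forces the other endpoint to be $y$. If $y$ is an endpoint, the same argument with $b_q$ forces $x$. But $x$ and $y$ are adjacent, so $R$ is a probe. The empty assignment shows that $F$ is a candidate.

If the assignment satisfies the formula, choose a true occurrence $z_j$ in each clause. Then $x,b_0,z_1,b_1,\dots,z_q,b_q,y$ is a violation in $H\cup R$, so $H$ is unsafe.

Conversely, suppose that $H$ does not fit some probe $R$. Since $H\subseteq F$, the only possible failure is a violation of $H\cup R$ that is a path from $x$ to $y$. This path visits an occurrence in every clause. Each such $z$ must have a child, so $R$ contains an edge $z\to w_l$. Here $l=l(z)$, since otherwise $z\prec g_z$. Two visited occurrences with complementary literals would give the cycle $z\to w_l\to z'\to w_{\neg l}\to z$. The visited literals are therefore consistent, and the formula is satisfiable. □

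By part (1), safety is decidable in polynomial time for MAGs with fixed $c$, and for ancestral graphs with any $c$. By part (2), unless P = NP, no polynomial-time refinement of maximality-preserving pairs captures all safe deletions.

## 6 CONCLUSION

We characterized the candidates that can be pruned locally in exact MAG structure learning, and determined their worst-case number after pruning. For a fixed parent limit, the number remaining on a node set is singly exponential in its size, whereas earlier rules can leave a number exponential in the square of its size.

Our optimality statement concerns rules that must be correct for arbitrary scores outside the inspected node set. It does not exclude further pruning that exploits the analytic form of BIC across the whole dataset. The rule shortens the list passed to the search, but in general it does not avoid computing scores. Its effect on benchmark data remains to be measured.
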